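# A SHORT PROOF OF THE UNIFORM GUARANTEE FOR TEST-TIME ALIGNMENT FROM SHARED RESPONSE POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model can serve many preferences from one pre-generated pool of responses by reweighting the pool for each request. The main theorem of Anonymous (2026) shows that their algorithm POOLALIGN does this accurately, uniformly over a preference family and with logarithmic dependence on $1/\delta$, when the importance weights have only a bounded second moment. Its proof splits each block according to whether the random denominator is small, bounds the bias and the mean-square error separately, and then applies Bernstein's inequality. We replace these steps by one pointwise inequality, which bounds a single exponential moment of the uncentered block error. The resulting proof is self-contained, and Markov's inequality is its only tail bound. It gives the full theorem, for the same algorithm and under the same assumptions. It also removes the block-fluctuation term from the error bound and lowers the leading constant from 16 to 7.

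## 1 INTRODUCTION

Generating responses from a language model is expensive, while reweighting stored responses is cheap. Anonymous (2026), which we call *the source paper*, therefore studies a system that draws a pool of responses for each prompt and learns the user's preference only afterward. Its algorithm, POOLALIGN, divides the pool into $K$ blocks of size at least $b$, runs self-normalized importance sampling (SNIS) in each block, and averages the block policies. It estimates the optimal value by a median of means.

The main theorem of the source paper (Theorem 2 there, restated as Theorem 10) controls both outputs. If the normalized weights have second moment at most $\Gamma$, then with probability at least $1-\delta$ the policy error is uniformly at most

$$\frac{16\Gamma}{b}+8\sqrt{\frac{\Gamma\mathfrak L_{\rm P}}{bK}}+\frac{4\mathfrak L_{\rm P}}{3K}+2\big(e^{2L_s\rho/\beta}-1\big). \tag{1}$$

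Here $\mathfrak L_{\rm P}$ is a logarithmic confidence factor, and the last term pays for discretizing the preferences. The difficulty is that each block estimate is a biased ratio whose denominator can be arbitrarily small, or zero.

Two observations shorten the proof. First, the bounds on the bias and the variance of a block have the same order, $\Gamma/b$, so nothing is gained by tracking them separately. An exponential moment at one fixed parameter accounts for both. Second, this moment can be bounded without dividing by the denominator. Let $S$ be the average normalized weight of a block, and let $X$ be three quarters of its error. Then

$$e^X\;\le\;1+X+X^2\;=\;1+\underbrace{SX}_{\text{mean zero}}+\underbrace{(1-S)X+X^2}_{\text{second order}}. \tag{2}$$

Both $|1-S|$ and $|X|$ are bounded pointwise by errors of ordinary sample means. Hence $\mathbb Ee^X\le1+O(\Gamma/b)$, and multiplying over the blocks gives concentration around the target itself.

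This paper makes two contributions.

- We prove the main theorem of the source paper in full. The proof needs no small-denominator event, no separate bias and variance estimates for SNIS, and neither Bernstein's nor Hoeffding's inequality. The triangle inequality that bounds $|X|$ also extends the result from a net to all preferences.
- We obtain a policy bound that is termwise no larger than Eq. (1), and we recover the source paper's sample complexity with explicit constants.

Complete proofs are in Appendix A.

## 2 RELATED WORK

**Test-time alignment.** The problem, the algorithm, the theorem, and the plan of taking a union bound over a preference net are all due to the source paper. Sampling from a single block is Soft Best-of-$n$ when the proposal is the reference policy (Verdun et al., 2025). Phan et al. (2026) bound the divergence of that rule from the proposal, and Shin et al. (2026) give a different rule with no larger total variation error. Their sampling guarantees average over the pool, whereas the theorem proved here concerns one realized pool.

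**Self-normalized importance sampling.** The closest earlier estimate is Theorem 2.1 of Agapiou et al. (2017), which bounds the bias of a block by $12\Gamma/b$ and its mean-square error by $4\Gamma/b$. Combining it with Bernstein's inequality is the shortest route to Eq. (1) that we know from earlier work. That route moves the small-denominator argument into the cited bias bound.

Two of our ingredients are classical. The triangle inequality in Eq. (11) is the standard way to handle normalization in mean-square bounds for particle approximations (Crisan & Doucet, 2002; Agapiou et al., 2017), and similar estimates give the stability of Gibbs posteriors (Sprungk, 2020). The identity $\mathbb E[SX]=0$ is a form of the exact bias formula of Hartley & Ross (1954). It also underlies particle independent Metropolis–Hastings; see Deligiannidis et al. (2024).

**Concentration over blocks.** Bounding $e^x$ by a quadratic is the usual first step toward Bernstein-type inequalities, and keeping the parameter fixed is familiar from bandit analysis (Beygelzimer et al., 2011). The median of means and its analysis are also classical (Nemirovsky & Yudin, 1983; Lugosi & Mendelson, 2019). We include that analysis for completeness and claim no novelty for it. Dau (2022) takes the median of SNIS estimates, which estimates one expectation at a time. Block & Shetty (2026) study partition function estimation under weaker tail conditions.

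Our contribution is to combine the classical ingredients in Eq. (2), before any expectation is taken. This removes the intermediate results on which both earlier routes depend.

## 3 PROBLEM FORMULATION

We use the setting of the source paper. All functions are measurable, and $Pf$ denotes the expectation of $f$ under a distribution $P$.

### 3.1 Targets and Response Pools

Fix prompts $x_1,\dots,x_n$, a reference policy $\pi_0$ on a response space $\mathcal Y$, and $\beta>0$. Preferences $\theta$ range over a nonempty compact metric space $(\Theta,d_\Theta)$ and index real-valued scores $s_\theta$. The partition function, target policy, and optimal value are

$$Z_{j,\theta}:=\mathbb E_{y\sim\pi_0(\cdot\mid x_j)}\big[e^{s_\theta(x_j,y)/\beta}\big],\qquad \pi^\star_{j,\theta}(y):=\frac{\pi_0(y\mid x_j)\,e^{s_\theta(x_j,y)/\beta}}{Z_{j,\theta}},\qquad \psi_{j,\theta}:=\beta\log Z_{j,\theta},$$

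where we assume $0<Z_{j,\theta}<\infty$.

The pool for prompt $j$ consists of i.i.d. draws $Y_{j,1},\dots,Y_{j,M}$ from a proposal $q_j$ that is positive wherever $\pi_0(\cdot\mid x_j)$ is. On $\{q_j>0\}$, define the raw and normalized weights

$$A_{j,\theta}(y):=\frac{\pi_0(y\mid x_j)}{q_j(y)}\,e^{s_\theta(x_j,y)/\beta},\qquad U_{j,\theta}:=\frac{A_{j,\theta}}{Z_{j,\theta}}=\frac{\pi^\star_{j,\theta}}{q_j}.$$

Thus $\mathbb E_{q_j}[U_{j,\theta}f]=\pi^\star_{j,\theta}f$ for every bounded $f$. In particular, $\mathbb E_{q_j}U_{j,\theta}=1$.

### 3.2 Coverage and Preference Regularity

We assume that there are finite constants $\Gamma\ge1$ and $L_s>0$ such that, for all $j\in[n]$ and $\theta,\vartheta\in\Theta$,

$$\mathbb E_{q_j}\big[U_{j,\theta}^2\big]\le\Gamma, \tag{3}$$

$$|s_\theta(x_j,y)-s_\vartheta(x_j,y)|\le L_s\,d_\Theta(\theta,\vartheta)\qquad\text{whenever }q_j(y)>0. \tag{4}$$

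For $\rho>0$, fix a smallest $\rho$-net $\Theta_\rho\subseteq\Theta$ and write $N_\rho:=|\Theta_\rho|$.

## 4 POOLALIGN AND ITS BLOCK EXPONENTIAL MOMENT

### 4.1 Serving Policy and Value Estimate

Before sampling, fix two partitions of $[M]$ into nonempty blocks for each prompt. The policy blocks are $\mathcal B_{j,1},\dots,\mathcal B_{j,K}$. The value blocks are $\mathcal B^Z_{j,1},\dots,\mathcal B^Z_{j,K_Z}$, with $K_Z$ odd. Let $b:=\min_{j,k}|\mathcal B_{j,k}|$ and $b_Z:=\min_{j,r}|\mathcal B^Z_{j,r}|$.

Given $\theta$, POOLALIGN forms the block policies and their average,

$$\widehat\pi^{(k)}_{j,\theta}:=\frac{\sum_{i\in\mathcal B_{j,k}}A_{j,\theta}(Y_{j,i})\,\delta_{Y_{j,i}}}{\sum_{i\in\mathcal B_{j,k}}A_{j,\theta}(Y_{j,i})},\qquad \widehat\pi^{\rm blk}_{j,\theta}:=\frac1K\sum_{k=1}^K\widehat\pi^{(k)}_{j,\theta}.$$

A block of total weight zero uses the uniform distribution on its candidates. The value estimate is

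$$\widetilde\psi_{j,\theta}:=\beta\log\widetilde Z_{j,\theta},\qquad \widetilde Z_{j,\theta}:=\operatorname*{median}_{r\in[K_Z]}\ \frac1{|\mathcal B^Z_{j,r}|}\sum_{i\in\mathcal B^Z_{j,r}}A_{j,\theta}(Y_{j,i}),$$

with $\log0:=-\infty$. For a nonempty finite class $\mathcal F$ of $[-1,1]$-valued criteria $f(x,y)$, the two errors are

$$\mathrm{Err}_{\mathcal F}:=\max_{j}\sup_{\theta}\max_{f\in\mathcal F}\big|(\widehat\pi^{\rm blk}_{j,\theta}-\pi^\star_{j,\theta})f(x_j,\cdot)\big|,\qquad \mathrm{Err}_\psi:=\max_j\sup_\theta\big|\widetilde\psi_{j,\theta}-\psi_{j,\theta}\big|.$$

### 4.2 One Exponential Moment per Block

The analysis needs only the following estimate on the distribution of a block policy.

**Lemma 1** (Block exponential moment)**.** *Under Eq. (3), for all $j,\theta,k$ and every $f:\mathcal Y\to[-1,1]$,*

$$\mathbb E\exp\Big\{\tfrac34\big(\widehat\pi^{(k)}_{j,\theta}f-\pi^\star_{j,\theta}f\big)\Big\}\le1+\frac{21\,\Gamma}{4b}. \tag{5}$$

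The error in the exponent is measured from the target, so there is no bias to add afterward. The parameter $3/4$ is chosen to reproduce the coefficient $4/3$ in Eq. (1).

## 5 THEORETICAL GUARANTEES

### 5.1 Uniform Error Bound and Pool Size

As in the source paper, set

$$\mathfrak L_{\rm P}(\rho,\delta):=\log\frac{4nN_\rho(|\mathcal F|+1)}{\delta},\qquad \mathfrak L_{\rm V}(\rho,\delta):=\log\frac{4nN_\rho}{\delta},\qquad \kappa_Z:=2\sqrt{\frac{\Gamma}{b_Z}}. \tag{6}$$

**Theorem 2** (Uniform error bound)**.** *Assume Eqs. (3) and (4), and fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\mathrm{Err}_{\mathcal F}\le\frac{7\Gamma}{b}+\frac{4\mathfrak L_{\rm P}}{3K}+4\big(e^{L_s\rho/\beta}-1\big). \tag{7}$$

*If $K_Z\ge8\mathfrak L_{\rm V}$ and $\kappa_Z\le\frac12$, then on the same event every $\widetilde Z_{j,\theta}$ is positive and*

$$\mathrm{Err}_\psi\le2\beta\kappa_Z+2L_s\rho. \tag{8}$$

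*If $\Theta$ is finite, both bounds also hold without Eq. (4), with $|\Theta|$ in place of $N_\rho$ and with their last terms deleted.*

This implies the main theorem of the source paper for every choice of its parameters. The value bound is identical. The policy bound is termwise at most Eq. (1), because $7\le16$ and $4(e^c-1)\le2(e^c+1)(e^c-1)=2(e^{2c}-1)$ for $c\ge0$.

**Corollary 3** (Sample complexity)**.** *Assume Eqs. (3) and (4). Given $\epsilon_F\in(0,1]$, $\epsilon_\psi\in(0,2\beta]$, and $\delta\in(0,1)$, put*

$$\rho_F:=\frac{\beta}{L_s}\log\Big(1+\frac{\epsilon_F}8\Big),\quad \rho_\psi:=\frac{\epsilon_\psi}{4L_s},\quad u:=\mathfrak L_{\rm P}(\rho_F,\delta/2),\quad v:=\mathfrak L_{\rm V}(\rho_\psi,\delta/2). \tag{9}$$

*Use balanced partitions, with $K=\lceil\frac13\sqrt{Mu/\Gamma}\rceil$ and with $K_Z$ the least odd integer that is at least $8v$. If*

$$M\ge\Gamma\max\left\{\frac{400\,u}{\epsilon_F^2},\ \frac{1152\,\beta^2v}{\epsilon_\psi^2}\right\}, \tag{10}$$

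*then $\mathrm{Err}_{\mathcal F}\le\epsilon_F$ and $\mathrm{Err}_\psi\le\epsilon_\psi$ hold together with probability at least $1-\delta$.*

This recovers Corollary 3 of the source paper. The covering condition assumed there, $\log N_\rho\le d_{\rm par}\log(1+R_\Theta/\rho)$, is needed only to express $u$ and $v$ in terms of a dimension.

### 5.2 Comparison with Earlier Proofs

Table 1 lists what each route requires once its citations are unfolded. The main saving is in the first three rows.

*Table 1: Ingredients of three proofs of the uniform guarantee.*

| Step | Source paper | Via Agapiou et al. (2017) | This paper |
|---|---|---|---|
| Small denominator | split at $S=1/2$ and bound both parts | same split, inside the bias bound | no split |
| Estimates per policy block | bias and mean-square error | bias and mean-square error | one exponential moment |
| Average of blocks | center, apply Bernstein, add the bias | same | Markov |
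| Median of blocks | Chebyshev and Hoeffding | same | Markov, twice |
| Policies off the net | separate perturbation lemma | same | reuse Eq. (11) |

**Remark (size of the bound).** The rate is unchanged, since the square-root term in Eq. (1) is at most a constant times the sum of its two neighbors. The constants do improve. For $\Gamma=3.13$, $\mathfrak L_{\rm P}=12.32$, and $M=4096$, Table 5 of the source paper reports an optimized radius of $1.67$, excluding discretization. With $b=K=64$, Eq. (7) gives $0.60$.

## 6 CONCLUSION

The policy guarantee for POOLALIGN follows from one exponential moment of the block error. That moment is controlled by the variances of two sample means, however small the denominator is. Markov's inequality and a preference net then give the whole theorem. The source paper's pilot procedure and lower bound are separate results, which we have not revisited.

## AI USE STATEMENT

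This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A PROOFS OF THE MAIN RESULTS

The proofs rely on no result from the references. Two elementary facts are each used twice. First, for real numbers $S,T,\mu$ with $|T|\le1$, writing $T-\mu=(1-S)T+(ST-\mu)$ gives

$$|T-\mu|\le|S-1|+|ST-\mu|. \tag{11}$$

Second, if $W_1,\dots,W_m\ge0$ are independent with means at most one, Markov's inequality gives

$$\mathbb P\big(W_1\cdots W_m\ge e^{t}\big)\le e^{-t}. \tag{12}$$

When a prompt is fixed, we drop its index $j$ and write $f$ for $f(x_j,\cdot)$.

### A.1 Block Exponential Moment

*Proof of Lemma 1.* Put $T:=\widehat\pi^{(k)}_\theta f\in[-1,1]$ and $\mu:=\pi^\star_\theta f$. Let $S$ be the average normalized weight of the block, so that

$$S=\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k}U_\theta(Y_i),\qquad ST=\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k}U_\theta(Y_i)f(Y_i).$$

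The second identity holds even when $S=0$, since both sides then vanish. Thus $S$ and $ST$ are sample means with expectations $1$ and $\mu$, and by Eq. (3) each has variance at most $\Gamma/b$. For $D:=|S-1|+|ST-\mu|$, this gives

$$\mathbb ED^2\le2\operatorname{Var}(S)+2\operatorname{Var}(ST)\le4\Gamma/b.$$

Let $X:=\frac34(T-\mu)$. Then $\mathbb E[SX]=0$ and $|X|\le\frac32$, and Eq. (11) gives $|X|\le\frac34D$. For $|x|\le\frac32$, the bound $m!\ge2\cdot3^{m-2}$ yields $e^x-1-x\le\frac{x^2}2\sum_{m\ge2}2^{-(m-2)}=x^2$. Therefore

$$e^X\le1+SX+(1-S)X+X^2\le1+SX+\Big(\frac34+\frac9{16}\Big)D^2.$$

Taking expectations gives $\mathbb Ee^X\le1+\frac{21}{16}\cdot\frac{4\Gamma}b$, which is Eq. (5). □

### A.2 Uniform Error Bound

*Proof of Theorem 2.* We bound the two errors on the net and then extend both bounds to $\Theta$. The statements about values apply only when $K_Z\ge8\mathfrak L_{\rm V}$ and $\kappa_Z\le\frac12$.

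**Policies on the net.** Fix a prompt, $\vartheta\in\Theta_\rho$, and $f\in\mathcal F\cup(-\mathcal F)$. The variables

$$W_k:=\exp\Big\{\tfrac34\big(\widehat\pi^{(k)}_\vartheta f-\pi^\star_\vartheta f-7\Gamma/b\big)\Big\},\qquad k\in[K],$$

depend on disjoint blocks and so are independent. Their means are at most one, by Lemma 1 and $1+a\le e^a$. By Eq. (12), except with probability $e^{-\mathfrak L_{\rm P}}$ their product is at most $e^{\mathfrak L_{\rm P}}$, that is,

$$\widehat\pi^{\rm blk}_\vartheta f-\pi^\star_\vartheta f\le\frac{7\Gamma}b+\frac{4\mathfrak L_{\rm P}}{3K}. \tag{13}$$

**Values on the net.** Fix a prompt and $\vartheta\in\Theta_\rho$. The ratio $\widetilde Z_\vartheta/Z_\vartheta$ is the median of the averages $S_1,\dots,S_{K_Z}$ of $U_\vartheta$ over the value blocks. Call block $r$ *bad* if $|S_r-1|>\kappa_Z$. By Markov's inequality for $(S_r-1)^2$, this has probability at most $\Gamma/(b_Z\kappa_Z^2)=\frac14$.

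Now let $W_r:=2$ if block $r$ is bad and $W_r:=\frac23$ otherwise. These variables are independent with means at most one. If the median lies outside $[1-\kappa_Z,1+\kappa_Z]$, then at least half the blocks are bad, and

$$\prod_rW_r\ge(4/3)^{K_Z/2}\ge e^{K_Z/8}\ge e^{\mathfrak L_{\rm V}}.$$

By Eq. (12), this has probability at most $e^{-\mathfrak L_{\rm V}}$. Otherwise, since $|\log s|\le2|s-1|$ for $s\ge\frac12$,

$$\widetilde Z_\vartheta>0\qquad\text{and}\qquad|\widetilde\psi_\vartheta-\psi_\vartheta|\le2\beta\kappa_Z. \tag{14}$$

By a union bound, all instances of Eqs. (13) and (14) hold together, except with probability at most

$$nN_\rho\big(2|\mathcal F|e^{-\mathfrak L_{\rm P}}+e^{-\mathfrak L_{\rm V}}\big)\le\frac\delta2+\frac\delta4<\delta.$$

**All preferences.** Fix a prompt and $\theta\in\Theta$. Choose $\vartheta\in\Theta_\rho$ within distance $\rho$ of $\theta$, and put $c:=L_s\rho/\beta$. The set $\{q>0\}$ carries both the targets and the pool. On this set, Eq. (4) gives

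$$A_\theta=hA_\vartheta,\qquad h:=e^{(s_\theta-s_\vartheta)/\beta}\in[e^{-c},e^c].$$

Passing from $\vartheta$ to $\theta$ therefore multiplies $Z$ and each value-block mean by a factor in $[e^{-c},e^c]$. The median is monotone and positively homogeneous, so the same holds for $\widetilde Z$. Hence $\widetilde Z_\theta>0$, and each of $\psi$ and $\widetilde\psi$ moves by at most $\beta c=L_s\rho$. Together with Eq. (14), this proves Eq. (8).

Next, let $P_\theta$ be either the target or the policy of a block with positive weight. In both cases $P_\theta f=P_\vartheta(hf)/P_\vartheta h$. For $f\in\mathcal F$, apply Eq. (11) with $S=P_\vartheta h$, $T=P_\theta f$, and $\mu=P_\vartheta f$:

$$|P_\theta f-P_\vartheta f|\le|P_\vartheta(h-1)|+|P_\vartheta((h-1)f)|\le2(e^c-1).$$

A block of weight zero has weight zero under both preferences, so its policy does not move. Thus each of $\pi^\star f$ and $\widehat\pi^{\rm blk}f$ moves by at most $2(e^c-1)$. Together with Eq. (13) for $f$ and $-f$, this proves Eq. (7).

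If $\Theta$ is finite, use $\Theta$ itself in place of $\Theta_\rho$ and stop after the union bound. □

### A.3 Sample Complexity

*Proof of Corollary 3.* Note that $u,v\ge\log8>2$. Also, a balanced partition into $m\le M$ blocks has smallest block size $\lfloor M/m\rfloor\ge M/(2m)$.

For the policy, put $t:=\sqrt{\Gamma u/M}$, so that $t\le\epsilon_F/20$ by Eq. (10). Since $u/t\ge40$, the count $K=\lceil u/(3t)\rceil$ satisfies $u/(3t)\le K\le2u/(5t)\le M$. Hence

$$\frac{7\Gamma}b+\frac{4u}{3K}\le\frac{14\Gamma K}M+4t\le\frac{28}5t+4t\le\frac{\epsilon_F}2.$$

At $\rho=\rho_F$, the last term of Eq. (7) equals $\epsilon_F/2$.

For the value, $K_Z\le8v+2\le9v\le M$. Hence $b_Z\ge M/(18v)\ge64\Gamma\beta^2/\epsilon_\psi^2$, and so $\kappa_Z\le\epsilon_\psi/(4\beta)\le\frac12$. At $\rho=\rho_\psi$, each term of Eq. (8) is then at most $\epsilon_\psi/2$.

Apply Theorem 2 at $(\rho_F,\delta/2)$ and at $(\rho_\psi,\delta/2)$, and intersect the two events. □
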